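# Merge orders for recursive heuristics in multi-dimensional assignment with metric sum costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-dimensional assignment problem with sum costs, $k$ classes of points of equal size are to be partitioned into transversals, so as to minimize the total length of the edges inside the transversals. We assume that the lengths satisfy the triangle inequality. Every binary tree with the classes as leaves defines a heuristic, which merges partial assignments by $k-1$ optimal bipartite matchings. We ask how the worst-case ratio depends on the tree. The best tree fixed in advance has ratio $\Theta(k^{\log_2(3/2)})$, and balanced trees attain this order. Adding the classes one at a time in a fixed order has ratio $(1+o(1))k/\ln k$, and no tree is worse by more than a constant factor. If the tree may be chosen after the results of all trees are known, the ratio is $(2+o(1))\ln k$. The last two results settle two questions of Bandelt, Crama and Spieksma. None of the lower bounds depends on how ties are broken.

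*Key words:* Multi-dimensional assignment; Recursive heuristics; Merge trees; Triangle inequality; Worst-case performance

## 1. Introduction

Let $K=\{1,\dots,k\}$, where $k\ge2$, and let $X_1,\dots,X_k$ be disjoint classes of $p$ points each. A *clique* contains one point from every class, and an *assignment* is a set of $p$ disjoint cliques. Any two points $x,y$ in different classes are joined by an edge of length $d(x,y)\ge0$, and we put $d(x,x)=0$. The *sum cost* of an assignment $M$ is
$$c(M)=\sum_{X\in M}\ \sum_{i<j}d(x_i,x_j),$$
where $x_i$ denotes the point of the clique $X$ in $X_i$. We write $M_{\rm opt}$ for an assignment of least cost. Throughout the paper, costs are sum costs, and $d$ satisfies the triangle inequality on any three points from distinct classes. The problem is then NP-hard already for $k=3$ [3].

Bandelt, Crama and Spieksma [1] studied two *recursive heuristics* for it. The single-pass heuristic takes the classes in a fixed order and attaches each one to the current partial cliques by an optimal matching. They bounded its worst-case ratio by $k/2$, found the exact value $13/7$ for $k=4$, and suspected linear growth. The multiple-pass heuristic tries all orders and keeps the best result. They placed its ratio between $2-2/k$ and $2\frac{k+1}{k-1}\ln(k+1)$, and left open whether it is bounded by a constant.

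A matching can just as well join two partial assignments that both involve several classes. This operation appears in the local search methods of Bandelt, Maas and Spieksma [2]. Kahl et al. [5] proposed to build a solution by such merges along a binary tree, preferably a balanced one, so that the work can be done in parallel. Guide trees play a similar role in progressive sequence alignment [4]. For squared Euclidean costs, a counterpart of the single-pass heuristic was analyzed by von Lindheim [7]. We know of no worst-case comparison of the different trees.

This suggests our question: *in which order should the classes be merged, and how much can the order matter?* We answer it up to constant factors for trees fixed in advance, and asymptotically exactly for trees that may depend on the instance.

Section 2 describes the heuristics and states the results. Section 3 contains the upper bounds. Section 4 gives a general construction of bad instances, which is applied to fixed trees in Section 5 and to all trees at once in Section 6.

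## 2. Merge heuristics and their performance

A *merge tree* is either a single index $i\in K$ or an unordered pair $U=(A,B)$ of merge trees with disjoint sets of leaves. The trees $A$ and $B$ are the *children* of $U$. The *subtrees* of $U$ are $U$ itself and the subtrees of its children. We use the same letter for a tree and for its set of leaves. Whenever $U=(A,B)$, we write
$$a=|A|,\qquad b=|B|,\qquad n=a+b,\qquad \alpha=a/n,\qquad \beta=b/n .$$
The *merge heuristic* of $U$ produces an assignment $M_U$ between the classes $X_i$, $i\in U$:

*Step 1.* If $U$ is a leaf $i$, return the partition of $X_i$ into singletons.

*Step 2.* If $U=(A,B)$, compute $M_A$ and $M_B$. Give each pair $X\in M_A$, $X'\in M_B$ the length $\sum_{x\in X,\,x'\in X'}d(x,x')$.

*Step 3.* Find a perfect matching of minimum length between $M_A$ and $M_B$, and return the unions of the matched pairs.

For a merge tree $T$ with leaf set $K$, let $\rho(T)$ be the least number such that $c(M_T)\le\rho(T)\,c(M_{\rm opt})$ for all instances and all ways of breaking ties. The tree is *balanced* if $|a-b|\le1$ at every merge. It is a *caterpillar* if at every merge one of the children is a leaf. Caterpillars give exactly the single-pass heuristics of [1]. Put
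$$\gamma=\log_2(3/2)=0.5849\ldots$$

Our first result identifies the best fixed tree, up to a constant factor.

**Theorem 2.1.** *For sum costs with the triangle inequality, every merge tree $T$ on $K$ has $\rho(T)\ge\frac12k^\gamma$, and every balanced tree has $\rho(T)\le18k^\gamma$. If $k$ is a power of $2$, the upper bound improves to $2(k^\gamma-1)$, and there is one instance on which all balanced trees have ratio at least $\frac12k^\gamma$. (See (3.4) and Example 5.1.)*

Caterpillars lie at the opposite extreme, although their ratio is not linear in $k$.

**Theorem 2.2.** *For sum costs with the triangle inequality, every merge tree $T$ on $K$ has $\rho(T)\le40k/\ln k$. If $T$ is a caterpillar, then*
$$\frac{k-1}{1+\ln k}\le\rho(T)\le(1+o(1))\frac{k}{\ln k}.$$
*(See (3.6), (3.9) and Example 5.2.)*

One might next select the tree at random, or by clustering the classes, or by exhaustive search. The following theorem limits all such rules.

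**Theorem 2.3.** *For every $\varepsilon>0$ and all sufficiently large $k$, there is an instance with sum costs, satisfying the triangle inequality, in which $c(M_{\rm opt})>0$ and*
$$c(M_T)\ge(2-\varepsilon)\ln k\cdot c(M_{\rm opt})$$
*for every merge tree $T$ on $K$. (See (6.4).)*

Combined with the upper bound of [1, Theorem 3.6] quoted above, this shows that the multiple-pass heuristic has worst-case ratio $(2+o(1))\ln k$. Trying all merge trees instead of all caterpillars does not even improve the leading constant. In contrast, the multiple-hub heuristic of [1] has ratio $2-2/k$.

The ranking of the two shapes therefore depends on whether the leaves may be permuted. For a fixed order, balanced trees are far better than caterpillars. For the best order, or for a random one (see the remark after (3.7)), the ratio of caterpillars becomes logarithmic. When $k$ is a power of $2$, that of balanced trees remains of order $k^\gamma$.

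In all our examples every matching problem has a unique optimum. The examples are general finite metric spaces, with $p$ very large compared with $k$. We claim no lower bounds for Euclidean instances.

## 3. Upper bounds

Fix an instance and a run of the heuristic of $T$. Define two pseudometrics on $K$ by
$$e(i,j)=\sum_{X\in M_T}d(x_i,x_j),\qquad w(i,j)=\sum_{Z\in M_{\rm opt}}d(z_i,z_j).$$
A set in place of an argument denotes summation, so that $e(A,B)=\sum_{i\in A}\sum_{j\in B}e(i,j)$. With $\omega_i=w(K,i)/k$ we have
$$w(i,j)\le\omega_i+\omega_j,\qquad \Omega:=\sum_{i\in K}\omega_i=\frac2k\,c(M_{\rm opt}).\tag{3.1}$$

Let $U=(A,B)$ be a subtree of $T$, and let $g\in A$ and $h\in B$. For $X\in M_T$, let $X'\in M_T$ be the clique for which $x_g$ and $x'_h$ lie in a common clique of $M_{\rm opt}$. The map $X\mapsto X'$ is a bijection. Pairing the $A$-part of $X$ with the $B$-part of $X'$ is therefore feasible in Step 3. For $i\in A$ and $j\in B$,
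$$d(x_i,x'_j)\le d(x_i,x_g)+d(x_g,x'_j)\le d(x_i,x_g)+d(x_g,x'_h)+d(x'_h,x'_j),$$
where each inequality is trivial or involves three distinct classes. The optimality of the matching chosen in Step 3 gives
$$e(A,B)\le b\,e(A,g)+ab\,w(g,h)+a\,e(h,B).\tag{3.2}$$
Averaging over $g$ and $h$, and using $c(M_U)=\frac12e(U,U)$, we obtain
$$c(M_U)\le\Bigl(1+\frac{2b}a\Bigr)c(M_A)+\Bigl(1+\frac{2a}b\Bigr)c(M_B)+w(A,B).\tag{3.3}$$
For $b=1$ this is the comparison used in [1, Section 8].

**Balanced trees.** Expand (3.3) from the root, which has depth $0$. Leaves have cost zero. A child with $a\ge2$ leaves receives a factor of at most $3(1+\frac2{3a})$. On the way from a nonleaf subtree up to the root, the sizes are at least $2,3,5,9,\dots$, so their reciprocals sum to at most $3/2$. Hence the term $w(A,B)$ of a merge at depth $j$ is multiplied by at most $3^j\exp(1)<3^{j+1}$.

Merges at depth $j$ exist only if $2^j<k$. They involve disjoint sets of leaves, and their children have at most $\lceil k/2^{j+1}\rceil\le k/2^j$ leaves. By (3.1), their terms $w(A,B)$ add up to at most $k\Omega/2^j$. Thus
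$$\rho(T)\le6\sum_{0\le j<\lceil\log_2k\rceil}(3/2)^j\le18k^\gamma.\tag{3.4}$$
If $k$ is a power of $2$, the multiplier is $3^j$ and the children have $k/2^{j+1}$ leaves. The factor $6$ then disappears, and the sum equals $2(k^\gamma-1)$.

**Arbitrary trees.** To get below linear growth, we must use the best choices of $g$ and $h$ in (3.2) as well as the average ones. For a subtree $U$, let $\bar\omega(U)$ be the mean of $\omega_i$ over $U$, and put
$$D(U)=\frac{e(U,U)}{|U|^2},\qquad f(U)=\min_{g\in U}\Bigl(\frac{e(U,g)}{|U|}+\omega_g\Bigr).$$
The triangle inequality gives $D\le2f$, and averaging over $g$ gives $f\le D+\bar\omega$.

Let $U=(A,B)$ with $b\le a$. By (3.1) and (3.2), $e(A,B)\le ab(f(A)+f(B))$. Averaging over $g\in B$ in the definition of $f(U)$, and expanding $D(U)$, we find
$$f(U)\le\alpha f(A)+\alpha f(B)+\beta D(B)+\bar\omega(B),$$
$$D(U)\le D(A)+(1-\alpha^2)D(B)+2\alpha\beta\bigl(\bar\omega(A)+\bar\omega(B)\bigr).$$
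Let $\psi(t)=3+\frac14\ln t$ and $\Phi(U)=f(U)+\psi(|U|)D(U)$. Since $\ln(1/\alpha)\le2\beta$ and $D\le2f$, we have
$$(\psi(n)-\psi(a))D(A)\le\beta f(A).$$
Since $1-\alpha^2\le\min\{3/4,\,2\beta\}$, we also have
$$\beta+(1-\alpha^2)\psi(n)\le\tfrac12+\tfrac34\psi(b)+\tfrac12\beta\ln(1/\beta)\le\psi(b).$$
These four inequalities combine to
$$\Phi(U)\le\Phi(A)+\Phi(B)+\bar\omega(B)+2\alpha\beta\psi(n)\bigl(\bar\omega(A)+\bar\omega(B)\bigr).\tag{3.5}$$

Sum (3.5) over all merges and collect the coefficient of one $\omega_i$. The leaf $i$ contributes $1$. The terms $\bar\omega(B)$ contribute $1/b$ whenever $i$ lies in the smaller child. Successive values of $b$ at least double, so these terms contribute at most $2$.

If the child containing $i$ has $m$ leaves, the last term of (3.5) contributes
$$\frac{2(n-m)\psi(n)}{n^2}\le2\int_m^n\frac{\psi(t)}{t^2}\,dt.$$
The total of these contributions is at most $2\int_1^\infty\psi(t)t^{-2}dt=13/2$. Hence $\psi(k)D(T)\le\Phi(T)\le10\Omega$, and
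$$c(M_T)=\tfrac12k^2D(T)\le\frac{40k}{12+\ln k}\,c(M_{\rm opt}).\tag{3.6}$$

**Caterpillars.** Number the classes in their order of attachment, and let $P_t$ be the subtree on $\{1,\dots,t\}$. Put
$$s_t=e(P_t,t),\qquad q_t=\frac{s_1+\dots+s_t}{t(t+1)}.$$
Then $s_1=0$ and $c(M_{P_t})=t(t+1)q_t$. Inequality (3.3) becomes
$$q_t\le q_{t-1}+\frac{w(P_{t-1},t)}{t(t+1)}.\tag{3.7}$$

We remark that, for a uniformly random order, $w(P_{t-1},t)$ has mean $(t-1)c(M_{\rm opt})/\binom k2$. Summing (3.7) then bounds the expected ratio by $2\frac{k+1}{k-1}\ln k$. This is essentially the averaging argument behind [1, Theorem 3.6].

Return to a fixed order. By (3.1), $w(P_{t-1},t)\le\Omega+t\omega_t$, so (3.7) implies
$$q_t\ge q_k-2\Omega/t\qquad(1\le t\le k).\tag{3.8}$$
Next, (3.2) with $g=t$ and $h=t+1$ gives $s_{t+1}\le s_t+t\,w(t,t+1)$. For $2\le m<k$, two summations by parts yield
$$\sum_{t=1}^{m-1}w(t,t+1)\ge\sum_{t=1}^{m-1}\frac{s_{t+1}-s_t}{t}\ge\sum_{t=2}^m\frac{s_t}{t(t-1)}\ge2\sum_{t=2}^m\frac{q_t}{t-1}.$$
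The left side is at most $2w(P_m,j)$ for every $j>m$. Averaging over $j$ bounds it by $2c(M_{\rm opt})/(k-m)$. On the right side, keep only the terms with $t>l$, where $1\le l<m$, and apply (3.8). This gives
$$q_k\ln(m/l)\le\frac{c(M_{\rm opt})}{k-m}+\frac{2\Omega}l.$$
For large $k$, take $l=\lceil\ln k\rceil$ and $m=\lfloor k/\ln k\rfloor$. We conclude that
$$\rho(T)\le\frac{k+1}{\ln(m/l)}\Bigl(\frac k{k-m}+\frac4l\Bigr)=(1+o(1))\frac k{\ln k}.\tag{3.9}$$

## 4. Construction of bad instances

Let $\mathcal U$ be a set of merge trees that contains the $k$ leaves and is closed under taking subtrees. Suppose that numbers $r_U(i)>0$ are given for $U\in\mathcal U$ and $i\in U$. We think of $r_U(i)$ as the distance from the $i$th point of a partial clique to an imaginary center. A merge identifies the centers of the two partial cliques.

Accordingly, for distinct $i,j\in U$ we put
$$\mu_U(i,j)=r_A(i)+r_B(j),$$
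where $(A,B)$ is the subtree of $U$ with $i\in A$ and $j\in B$. Let $\mu_U(i,i)=0$. Write $\delta_i$ for the radius of the leaf $i$, and put
$$\delta(U)=\sum_{i\in U}\delta_i,\qquad R(U)=\sum_{i\in U}r_U(i).$$
For $U=(A,B)$, let $\Delta(U)=R(U)-R(A)-R(B)$.

We call $r$ a *radius system* if the following three conditions hold.

(R1) $r_U(i)>r_A(i)$ whenever $A$ is a child of $U$ and $i\in A$.

(R2) $|r_U(i)-r_U(j)|\le\mu_U(i,j)$ for all $i,j\in U$.

(R3) For every chain $S=S_0,S_1,\dots,S_l$ in $\mathcal U$ with $l\ge1$ and $S_t=(S_{t-1},C_t)$, the numbers
$$\sigma_t=|C_t|\min_{g\in S}\bigl(r_S(g)+r_{S_{t-1}}(g)\bigr)-\Delta(S_t)\qquad(1\le t\le l)\tag{4.1}$$
have a positive sum.

By (R1), $\mu_U(i,j)\le r_U(i)+r_U(j)$. Together with (R2), this is the familiar condition for adding one point to a metric space (see Katětov [6]). Applying both inequalities to the children of $U$ shows, by induction, that $\mu_U$ is a metric.

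Condition (R3) says that the center of a proper subtree is, on average, farther away than the center of the whole tree. To see this, for a subtree $S$ of $U$ put
$$\varphi_{U,S}(i)=\min_{g\in S}\bigl(\mu_U(i,g)+r_S(g)\bigr),$$
and consider the chain from $S$ to $U$. For $i\in S$, (R2) gives $\varphi_{U,S}(i)=r_S(i)$. For $i\in C_t$, the value is $r_{C_t}(i)$ plus the minimum in (4.1). Hence
$$\sum_{i\in U}\varphi_{U,S}(i)=R(U)+\sum_t\sigma_t\ \ge\ R(U),\tag{4.2}$$
and the inequality is strict if $S\ne U$.

**Lemma 4.1.** *For every radius system on $\mathcal U$ and every $\eta>0$, there is an instance, with lengths given by a metric, such that the following holds for all trees $T\in\mathcal U$ with leaf set $K$. Every matching problem solved by the heuristic of $T$ has a unique optimum, and*
$$\frac{c(M_T)}{c(M_{\rm opt})}\ge\frac{\mu_T(K,K)}{2(1+\eta)(k-1)\,\delta(K)}.\tag{4.3}$$

**Proof.** Let $\Gamma_0$ be the graph on $\mathcal U\cup\{*\}$ in which each tree is joined to its children and $*$ is joined to the $k$ leaves. We regard these leaves as the children of $*$. Associate with $*$ the index set $K$ and the metric $\mu_*(i,j)=(1+\eta)(\delta_i+\delta_j)$, $i\ne j$.

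Every finite connected graph has finite connected covering graphs of arbitrarily large girth. Indeed, its fundamental group is free, hence residually finite [8]. Some normal subgroup of finite index therefore avoids the finitely many conjugacy classes of short cyclically reduced closed walks. Let $\Gamma$ be such a cover of $\Gamma_0$, with $p$ sheets and with girth to be specified.

Call the vertices of $\Gamma$ *sites*, and call the image of a site its *type*. The child relation lifts to sites. Let $X_i$ consist of the sites of type $i$. Descending from a site $u$ of type $U$, we reach one point of $X_i$ for each $i\in U$. These points form the *bag* $Y(u)$, which we identify with $U$ when evaluating $\mu$, $r$ or $\varphi$. By unique lifting of paths, the bags of type $U$ form an assignment between the classes $X_i$, $i\in U$. All this applies to the type $*$ as well.

For each site $u$, of type $U$, join every two points of $Y(u)$ by an edge whose length is given by $\mu_U$. We say that these edges belong to $u$. They form a connected multigraph $H$, and we let $d$ be its shortest-path metric. We claim:

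(a) On each bag of type $U$, the metric $d$ equals $\mu_U$.

(b) Let $(A,B)\in\mathcal U$. If sites $u,u'$ of types $A,B$ are not the children of one site of type $(A,B)$, then
$$\sum_{x\in Y(u),\ x'\in Y(u')}d(x,x')>bR(A)+aR(B).$$

These claims imply the lemma. For the two children of a site of type $(A,B)$, the sum in (b) equals $bR(A)+aR(B)$, by (a). Such pairs form a perfect matching, which is thus the unique optimum. By induction, $M_T$ consists of the bags of type $T$ and costs $\frac p2\mu_T(K,K)$. The bags of type $*$ cost $p(1+\eta)(k-1)\delta(K)$ in total, and (4.3) follows.

We first prove (a) and (b) with $\Gamma$ replaced by the universal cover, which is a tree. The sites whose bags contain a given point form a connected set. Consequently, if $v$ lies on the tree path from $u$ to $u'$, then every path of $H$ from $Y(u)$ to $Y(u')$ meets $Y(v)$.

For (a), take a path between two points of $Y(u)$. Its edges belong to sites in a finite connected set containing $u$. Let $v\ne u$ be a site with exactly one neighbor $v'$ in this set. Every maximal run of edges belonging to $v$ has its ends in $Y(v)\cap Y(v')$, where the two bag metrics agree. The run can be replaced by at most one edge belonging to $v'$, without increasing the length. Removing the sites one by one in this way proves (a).

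For (b), consider the tree path from $u$ to $u'$. Call an inner site a *peak* if both its neighbors on the path are its children. There is a peak, since otherwise the path would first descend and then ascend, and its lowest bag would lie in $Y(u)\cap Y(u')=\emptyset$.

Let $v$ be the first peak. The path descends from $u$ to a site $s$, and then ascends to a child $v_1$ of $v$; either stretch may be empty. The type $S$ of $s$ is a subtree both of $A$ and of the type $W$ of $v_1$. Define $v',s',v_1',S',W'$ in the same way, starting from $u'$.

Take $g\in Y(s)$ and $h\in Y(s')$. If $v=v'$, then (a) gives
$$d(g,h)\ge r_W(g)+r_{W'}(h),$$
with strict inequality if $v$ has type $*$. If $v\ne v'$, a path from $g$ to $h$ meets the bag of the site following $v$, and subsequently the bag of the site preceding $v'$. By (a), its initial part is longer than $r_W(g)$ and its final part is longer than $r_{W'}(h)$. In both cases, (R1) yields
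$$d(g,h)\ge r_S(g)+r_{S'}(h).\tag{4.4}$$
This inequality is strict unless $s$ and $s'$ are the children of one site of type $(S,S')$.

A shortest path from $x\in Y(u)$ to $x'\in Y(u')$ meets $Y(s)$ and subsequently $Y(s')$. By (a) and (4.4),
$$d(x,x')\ge\varphi_{A,S}(x)+\varphi_{B,S'}(x').$$
Sum over $x$ and $x'$, and use (4.2). If $S\ne A$ or $S'\ne B$, we obtain (b). Otherwise $s=u$ and $s'=u'$. Then (4.4) is strict, and (b) follows again.

It remains to pass to the finite cover. Let $L$ be $k^2$ times the largest edge length of $H$, so that $bR(A)+aR(B)\le L$. Fix a lift $\tilde u$ of $u$ to the universal cover. The edge lengths have a positive minimum, and the ends of an edge of $H$ are at most $2k$ steps apart in the cover. Hence a path of length at most $L$ from $Y(u)$ to $Y(u')$ lifts to a path from $Y(\tilde u)$ to the bag of a lift of $u'$ within $N_0$ steps of $\tilde u$. Here $N_0$ does not depend on $\Gamma$.

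Choose the girth of $\Gamma$ greater than $2N_0$. Then there is at most one such lift of $u'$. In (b), either some distance exceeds $L$, in which case the claim is immediate, or all the shortest paths lift to one pair of bags, and the tree case applies. Taking $u'=u$ gives (a) in the same way. $\square$

## 5. Fixed trees

In this section $r_U(i)=r_U$ does not depend on $i$, so (R2) holds automatically.

**Example 5.1.** Let $T$ be any merge tree on $K$, and let $\mathcal U$ consist of its subtrees. Put $r_T=1$. Going down the tree, define for $U=(A,B)$
$$\ell=\frac{r_U}{1-\alpha\beta},\qquad r_A=\alpha\ell,\qquad r_B=\beta\ell.$$
Then $r_U-r_A=\beta^2\ell$ and $r_U-r_B=\alpha^2\ell$, which gives (R1). Moreover,
$$\Delta(U)=n\ell(1-\alpha\beta-\alpha^2-\beta^2)=n\ell\alpha\beta=b\,r_A=a\,r_B.$$
Thus $\sigma_t=|C_t|\,r_S>0$ in (4.1), and (R3) holds.

Put $\theta=2-\gamma$. We need the inequality
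$$\alpha^\theta+\beta^\theta\le1-\alpha\beta\qquad(\alpha,\beta\ge0,\ \alpha+\beta=1).\tag{5.1}$$
Let $F(\alpha)$ be the right side minus the left side. Then $F(0)=F(\frac12)=F'(\frac12)=0$. The second derivative
$$F''(\alpha)=2-\theta(\theta-1)\bigl(\alpha^{-\gamma}+(1-\alpha)^{-\gamma}\bigr)$$
increases on $(0,\frac12]$ from $-\infty$ to $2-3\theta(\theta-1)>0$. So $F$ is first concave and then convex on $[0,\frac12]$. It is nonnegative on the convex part because $F(\frac12)=F'(\frac12)=0$. It is then nonnegative at both ends of the concave part, and hence throughout. Symmetry completes the proof of (5.1).

We now show by induction that $\delta(U)\le R(U)/|U|^\gamma$. Equality holds for leaves. For $U=(A,B)$, (5.1) gives
$$\delta(U)\le\frac{R(A)}{a^\gamma}+\frac{R(B)}{b^\gamma}=n^{1-\gamma}\ell(\alpha^\theta+\beta^\theta)\le\frac{R(U)}{n^\gamma}.$$

Apply (4.2) with $U=T$ and $S$ a leaf $g$. Since $\sum_t\sigma_t=(k-1)\delta_g$, we get $\mu_T(K,g)=R(T)-\delta_g$. Therefore
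$$\frac{\mu_T(K,K)}{2(k-1)\delta(K)}\ge\frac{k^{1+\gamma}-1}{2(k-1)}>\frac12k^\gamma.$$
Lemma 4.1, with $\eta$ small, shows that $\rho(T)\ge\frac12k^\gamma$.

If $k$ is a power of $2$ and $T$ is balanced, then $r_U=(|U|/k)^\gamma$ depends only on $|U|$. We may then let $\mathcal U$ consist of the subtrees of all balanced trees on $K$. The same verification yields one instance that is bad for all of them. This completes the proof of Theorem 2.1.

**Example 5.2.** For the caterpillar $T=P_k$, with $\mathcal U$ its set of subtrees, take
$$r_{P_t}=\frac t{t+1}\quad(t\ge1),\qquad \delta_t=\frac1{2t-1}\quad(t\ge2).$$
In particular, $\delta_1=\frac12$. Condition (R1) is clear, and
$$\Delta(P_t)=1-\frac1{t(t+1)}-\delta_t<1-\delta_t.$$

Consider the term (4.1) of the merge that forms $P_t$. If $S$ is the leaf $t$, this term exceeds $2(t-1)\delta_t-1+\delta_t=0$. If $S$ is a subtree of $P_{t-1}$, then $r_S\ge\delta_t$, and the term exceeds $2\delta_t-1/t>0$. So (R3) holds.

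Finally,
$$\tfrac12\mu_T(K,K)=\sum_{t=2}^k(t-1)\Bigl(\frac{t-1}t+\frac1{2t-1}\Bigr)\ge\sum_{t=2}^k\Bigl(t-\frac32\Bigr)=\frac{(k-1)^2}2.$$
Also $\delta(K)\le\frac12(1+\ln k)$, because $\frac2{2t-1}\le\ln\frac t{t-1}$. Letting $\eta\to0$ in (4.3) gives $\rho(T)\ge(k-1)/(1+\ln k)$. This completes the proof of Theorem 2.2.

## 6. All trees at once

Now let $\mathcal U$ contain every merge tree on every nonempty subset of $K$. We want the radii to grow like $2\ln|U|$, while all leaves have radius close to $\frac12$. For this purpose, recently attached points receive a discount on their radius, which fades as the tree grows.

Fix an integer $\lambda\ge1$ and put $\delta=\frac12(1+3/\lambda)$. Let $N$ be sufficiently large in terms of $\lambda$; no requirement on $N$ below involves $k$. Define
$$G(t)=\delta+\tfrac12\ln t+\tfrac32\max\{0,\ln(t/N)\},\qquad r_U(i)=G(|U|)-z_U(i),$$
with the following discounts $z_U(i)$.

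Leaves have discount $0$. Write $U=(A,B)$ with $b\le a$, and call $U$ *lopsided* if $n>N$ and $b\le\sqrt N$. If $U$ is not lopsided, every index keeps the discount it had in its child. If $U$ is lopsided, put
$$z_U(i)=\bigl(1-(\lambda+1)\beta\bigr)z_A(i)\quad(i\in A),\qquad z_U(j)=1+(\lambda+1)\frac{Z(A)}n\quad(j\in B),$$
where $Z(A)=\sum_{i\in A}z_A(i)$.

Trees with at most $N$ leaves carry no discounts. For a lopsided tree, it follows that $Z(B)=0$ and $Z(U)=Z(A)+b$. For large $N$ we also have $(\lambda+1)\beta\le1$ in this case. By induction, every tree satisfies
$$Z(U)\le|U|,\qquad 0\le z_U(i)\le\lambda+2.\tag{6.1}$$

*Condition (R1).* The function $G$ is strictly increasing. A discount increases only in the smaller child of a lopsided tree, and there $G(n)-G(b)\ge\frac14\ln N>\lambda+2$. This proves (R1). In particular, all radii are at least $\delta$.

*Condition (R2).* Let $(A,B)$ be the subtree of $U$ that separates $i$ from $j$. If it has at most $N$ leaves, both discounts are zero in it and undergo the same changes afterwards. Hence $r_U(i)=r_U(j)$. Otherwise $a>N/2$, and
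$$\mu_U(i,j)\ge G(N/2)-\lambda-2\ge\lambda+2\ge|r_U(i)-r_U(j)|.$$

*Condition (R3).* Take a chain $S=S_0,\dots,S_l$, and put
$$r_0=\min_{g\in S}r_S(g),\qquad \zeta_t=\max_{g\in S}z_{S_t}(g).$$
Consider one step, with $S_t=(A,B)$ and $b\le a$. Let $m=|S_{t-1}|$ and $m'=|C_t|$, so that $\{m,m'\}=\{a,b\}$. Let $\chi=b$ if $S_t$ is lopsided, and $\chi=0$ otherwise. Then
$$\Delta(S_t)=m\bigl(G(n)-G(m)\bigr)+m'\bigl(G(n)-G(m')\bigr)-\chi.$$
Put $\kappa=\frac12$ if $n\le N$, and $\kappa=2$ otherwise. We have $G(n)-G(m)\le\kappa m'/m$ and $G(n)-G(a)\le\kappa b/a$. Substituting in (4.1) gives
$$\sigma_t\ge m'\Bigl(r_0+G(b)-\zeta_{t-1}-\kappa\bigl(1+\tfrac ba\bigr)\Bigr)+\chi.\tag{6.2}$$

If $|S|>N$, then $r_0\ge G(N)-\lambda-2>\lambda+6$. By (6.1) and (6.2), every $\sigma_t$ is then positive.

Suppose that $|S|\le N$, and put $\pi_t=|S_t|\,\zeta_t/\lambda$. Since $\pi_0=0$ and $\pi_l\ge0$, it suffices to prove
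$$\sigma_t>\pi_t-\pi_{t-1}.\tag{6.3}$$
There are four cases.

(i) *$n\le N$.* The right side of (6.3) is zero, and (6.2) gives $\sigma_t\ge m'(2\delta-1)>0$.

(ii) *$n>N$ and $b>\sqrt N$.* The discounts do not change, so the right side equals $m'\zeta_{t-1}/\lambda\le3m'$. By (6.2),
$$\sigma_t\ge m'\bigl(G(\sqrt N)-\lambda-6\bigr)>3m'.$$

(iii) *$S_t$ is lopsided and $S_{t-1}=A$.* The right side equals
$$\bigl(n-(\lambda+1)b-a\bigr)\zeta_{t-1}/\lambda=-b\,\zeta_{t-1}.$$
For large $N$ we have $2b/a<3/\lambda=2\delta-1$. Hence (6.2) gives
$$\sigma_t\ge b\,(2\delta-1-2b/a-\zeta_{t-1})>-b\,\zeta_{t-1}.$$

(iv) *$S_t$ is lopsided and $S_{t-1}=B$.* Here $\pi_{t-1}=0$ and $\pi_t\le(1+2/\lambda)n$. Moreover, $b\le\sqrt n$ and $\Delta(S_t)\le b(1+G(n))$. Directly from (4.1),
$$\sigma_t\ge2\delta a-\Delta(S_t)\ge(1+3/\lambda)(n-\sqrt n)-\sqrt n\,(1+\delta+2\ln n).$$
This exceeds $(1+2/\lambda)n$ for all $n>N$, once $N$ is large.

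Thus $r$ is a radius system. Let $k\ge N$, and let $T$ be any merge tree on $K$. By (4.2) with $S$ a leaf $g$, and by (6.1),
$$\mu_T(K,g)\ge R(T)-k\delta\ge k\bigl(G(k)-1-\delta\bigr)=k\bigl(2\ln k-\tfrac32\ln N-1\bigr).$$
Since $\delta(K)=k\delta$, Lemma 4.1 provides a single instance in which
$$\frac{c(M_T)}{c(M_{\rm opt})}\ge\frac{2\ln k-\frac32\ln N-1}{(1+\eta)(1+3/\lambda)}\qquad\text{for every merge tree }T\text{ on }K.\tag{6.4}$$
Given $\varepsilon>0$, choose $\lambda$ large and $\eta$ small, and then fix $N$. The right side of (6.4) is at least $(2-\varepsilon)\ln k$ for all sufficiently large $k$. This proves Theorem 2.3.
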